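\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat{\beta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\begin{document}

\title{High-dimensional inference without strict exogeneity via sequential hybrid orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid orthogonalization, due to Li, Zheng, Zhou and Zhu, gives efficient inference for a regression coefficient in the presence of many identifiable signals and a remainder of weak ones. Its theory requires independent Gaussian rows and errors independent of the design. We reach the same conclusion when each error is only uncorrelated with the current covariates given the past. The covariates need four moments, may be serially dependent and may react to earlier errors, and the linear model may be misspecified. The number $d$ of screened covariates can be $o(n/\log n)$, and $o(n)$ if the errors are independent of the design. The logarithm cannot be removed. For conditionally almost isotropic designs with standard normal errors and $d\sim\tau n/\log n$, the smallest attainable asymptotic variance is $1/(n-d\log n)$ if $\tau<1$, and no estimator is root-$n$ consistent if $\tau\ge1$. Under feedback, each identifiable signal therefore costs $\log n$ observations instead of one.
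\end{abstract}

\section{Introduction}

Confidence intervals for single coefficients are often needed in regressions with more covariates than observations. In applications such as forecasting returns, the linear model is an approximation and the covariates respond to earlier shocks. The errors are then not independent of the design, and procedures that remove many nuisance coefficients by projection can be seriously biased.

De-biasing methods \cite{ZZ,vdG,JM14} give root-$n$ inference when the number of signals is $s=o(\sqrt n/\log p)$. With an unknown design covariance and $s$ polynomially smaller than $\sqrt p$, this order cannot be improved in general \cite{CG}. Nearly linear sparsity is possible for independent Gaussian rows if the covariance is known or the relevant row of its inverse is very sparse \cite{JM18,BZ}. The extensions to heavy tails \cite{VO}, misspecified models \cite{BvdG} and adaptively collected data \cite{DJM} keep a square-root restriction on $s$.

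Li, Zheng, Zhou and Zhu \cite{HOT} showed that signals found by a preliminary screening can be exempted from this restriction. Their hybrid orthogonalization (HOT) uses weights that are exactly orthogonal to the screened covariates and approximately orthogonal to the rest. Let $s_1$ be the number of identifiable signals and $s_0$ the row sparsity of the precision matrix. Their main result \cite[Theorem 4]{HOT} gives asymptotic normality, with the variance of the de-biased lasso, if $s_0\log p=o(n)$, $s_1=o(\max\{n/\log p,n/s_0\})$, and the weak signals have $L_1$-norm $o(1/\sqrt{\log p})$. It assumes i.i.d.\ Gaussian rows and errors independent of the design.

The independence of the errors matters. If every covariate is screened in, HOT is least squares, whose bias in dimension $d$ can be of order $d/n$ under misspecification or feedback \cite{CKR,MS}. The remedies we know for $d\gg\sqrt n$ concern models with fewer covariates than observations. For misspecified i.i.d.\ data, a bias correction reaches $d=o(n^{2/3})$ \cite{CKR}, and higher order influence functions reach $n$ divided by a power of $\log n$ under boundedness assumptions \cite{LMNR}. For feedback, \cite{MS} allows $d$ proportional to $n$ when the feedback is linear and lasts finitely many periods. Unrestricted adaptive designs can inflate the error of one coordinate by a factor $\sqrt d$ \cite{Lin}. This leaves two questions. Does the conclusion of \cite{HOT} survive when the errors satisfy only an orthogonality condition? If it does, how many identifiable signals can any method tolerate?

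We answer both by building the hybrid weights one observation at a time. Predictable weights with a geometrically decaying bias were introduced for low-dimensional regression in \cite{DMST}, which is the work closest to ours in method. For the weak signals we use the exponentiated gradient rule \cite{KW} with a truncation in the spirit of \cite{Cat}. The efficiency argument draws on averaged stochastic approximation and regularized dual averaging \cite{PJ,Xiao}.

\subsection{Contributions and organization}

\begin{enumerate}
\item We prove the conclusion of \cite[Theorem 4]{HOT}, for a new estimator, under conditional orthogonality of the errors and four conditional moments of a possibly dependent design. The condition on the weak signals is unchanged, and $o(n/\log n)$ identifiable signals are allowed. Sparsity of the precision matrix is used for the limit law but not for the root-$n$ rate.
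\item For errors independent of the design, the method allows $s_1=o(n)$. It thus covers the whole range of \cite{HOT} and removes the trade-off between $s_1$ and $s_0$.
\item We prove a lower bound, valid for all estimators, which shows that $n/\log n$ is the true limit under feedback. For conditionally almost isotropic designs the bounds agree in the threshold constant, in the asymptotic variance below the threshold, and in the exponent of the rate above it. To our knowledge this phenomenon is new even without weak signals.
\end{enumerate}

Section \ref{me} describes the method, Section \ref{tr} states its properties and the lower bound, and Section \ref{dis} discusses what remains open. All proofs are in the E-companion.

\subsection{Notation}
The $n\times p$ design $\bX$ has rows $X_i^\top$ and columns $\bx_k$. A set in a subscript selects coordinates or columns. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the $j$th unit vector, and $\Phi$ for the standard normal distribution function. Put $\lambda=\sqrt{\log(2p)/n}$. The positive constants $c,C$ do not depend on $n$ and may change between lines. Asymptotic statements hold along every sequence of models satisfying the assumptions, and hence uniformly.

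\section{Efficient inference via sequential hybrid orthogonalization}\label{me}

\subsection{Setup and motivation}

Let $(X_i,y_i)_{i\le n}$ be adapted to a filtration $(\F_i)_{i\ge0}$, write $\E_i=\E(\cdot\mid\F_i)$, and suppose that
\begin{equation}\label{model}
y_i=X_i^\top\beta+\eps_i,\qquad \E_{i-1}(X_i\eps_i)=0 .
\end{equation}
For i.i.d.\ data this says only that $\beta$ is the coefficient of the best linear predictor. For time series it lets $X_i$ depend on earlier errors in an unknown way. The target is $\beta_j$.

As in \cite{HOT}, a pre-screened set $\widehat S$ is given. It may come from independent data or from an earlier stretch of the same series. We take it to be $\F_0$-measurable and condition on it. Put
\[
S=\widehat S\cup\{j\},\qquad d=|S|,\qquad T=S^c .
\]
No restriction is placed on $\beta_S$. If a weight vector $w\in\R^n$ satisfies $\bX_S^\top w=e_j$, then
\begin{equation}\label{dec}
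w^\top y-\beta_j=w^\top\eps+\sum_{k\in T}\beta_k\,\bx_k^\top w .
\end{equation}
HOT makes the last sum small, but each of its weights depends on all rows, so $w^\top\eps$ need not be centered under \eqref{model}. It is centered if each $w_i$ is the inner product of $X_i$ with an $\F_{i-1}$-measurable vector. We therefore do nearly all of the orthogonalization with weights of this kind. An exact step is applied last, when the remaining imbalance is too small for it to cause a bias.

\subsection{Construction of the weights}\label{con}

The method uses three numbers $L,\ell,D$ that describe the design. They are specified in Condition \ref{c1} and \eqref{D} below, and $D$ is an effective dimension of order $d$. Put $\vartheta=(D/n)^{1/8}$ and $\psi(t)=\max\{-1,\min(t,1)\}$.

A \emph{pass} takes a block of $N$ consecutive rows, relabeled $1,\dots,N$, and an imbalance $r\in\R^S$ determined by earlier rows. If $r=0$ it returns zero weights. Otherwise let $a=r/\|r\|$ and $h_0=0\in\R^T$, and for $i=1,\dots,N$ compute
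\begin{equation}\label{rec}
\begin{gathered}
v_{ik}=\frac{\kappa\nu\sinh h_{i-1,k}}{p\,e^{i\mu/\nu^2}+\sum_{l\in T}\cosh h_{i-1,l}}\quad(k\in T),\qquad z_i=X_i^\top v_i,\\
u_i=v_{iS}-\eta z_iX_{iS},\qquad h_{ik}=h_{i-1,k}-\psi(z_iX_{ik}/\nu)\quad(k\in T).
\end{gathered}
\end{equation}
There are two kinds of pass. With $\gamma=(1-\vartheta)/D$, the remaining quantities are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Averaging pass & Contraction pass\\ \hline
$u_0$ & $0$ & $a$\\
$v_{iS}$ & $u_{i-1}+\eta a$ & $e^{\gamma/2}u_{i-1}$\\
$\eta$ & $\vartheta/(\ell D)$ & $1/(\ell D)$\\
$\kappa$ & $1/(8L^3)$ & $\vartheta/(4L^3)$\\
$\nu^2$ & $N/\log(2p)$ & $D/\log(2p)$\\
$\mu$ & $8L^4$ & $0$\\
weight $w_i$ & $\|r\|z_i/N$ & $\|r\|\eta e^{-\gamma i/2}z_i$\\ \hline
\end{tabular}
\end{center}
The pass returns its weights and the new imbalance $r'=r-\sum_{i\le N}w_iX_{iS}$. The vector $u_i$ tracks the imbalance on $S$, and $h_i$ tracks it on $T$. Note that $v_i$ is $\F_{i-1}$-measurable.

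Divide the sample into consecutive blocks of lengths $n_1$, $n_2=\lceil\vartheta n\rceil$ and $n_3$, with $n_1=n-n_2-n_3$. The default value of $n_3$ is
\[
n_3^*=\lceil D\log n/(1-\vartheta)\rceil .
\]

\emph{Step 1. Sequential orthogonalization.} Start from $r_0=e_j$. Run averaging passes on the first two blocks and a contraction pass on the third, each from the imbalance left by the previous one. This gives weights $w\in\R^n$ and imbalances $r_1,r_2,r_3$.

\emph{Step 2. Exact orthogonalization.} Let $w^\circ$ minimize
\begin{equation}\label{exact}
\|w^\circ\|_*=\max\Big\{\|w^\circ\|,\ \max_{k\in T}\frac{|\bx_k^\top w^\circ|}{\lambda\|\bx_k\|}\Big\}\quad\text{subject to}\quad \bX_S^\top w^\circ=r_3 .
\end{equation}
Here $0/0=0$, ties are broken by the Euclidean norm, and $w^\circ=0$ if the constraint is infeasible. This is a hybrid version of the program in \cite{JM14}.

The estimator and the confidence interval are
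\begin{equation}\label{est}
\hb_j=(w+w^\circ)^\top y,\qquad \mathrm{CI}_j=\hb_j\pm\Phi^{-1}(1-\alpha/2)\big(\widehat V/n_1\big)^{1/2},
\end{equation}
where $\widehat V=n_1^{-1}\sum_{i\le n_1}\min(z_i^2,M)\widehat\eps_i^{\,2}$, $M=\min(1/\vartheta,\log p)$, and $\widehat\eps$ is the least squares residual of $y$ on $\bX_S$. Step 1 takes $O(np)$ operations, and Step 2 is a convex program. The first pass determines the variance and the third removes the bias. The second makes the imbalance small enough that the large steps of the third add no variance to first order.

\section{Theoretical Properties}\label{tr}

Throughout, $p\to\infty$, $\log p=o(n)$ and $d=o(n)$. The constant $L\ge1$ is fixed, and $\Sigma_i=\E_{i-1}(X_iX_i^\top)$.

\subsection{Theoretical results for general designs}

\begin{condition}\label{c1}
For some nonrandom $\ell\ge1/L$, almost surely for all $i$ and all $v\in\R^p$,
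\[
v^\top\Sigma_iv\ge\ell\|v\|^2,\qquad \max_k(\Sigma_i)_{kk}\le L,\qquad \E_{i-1}(X_i^\top v)^4\le L^2(v^\top\Sigma_iv)^2 .
\]
\end{condition}

\begin{condition}\label{c2}
Model \eqref{model} holds, $\E_{i-1}\eps_i^2\le L$, and $\E_{i-1}\{\eps_i^2(X_i^\top v)^2\}\le L\,v^\top\Sigma_iv$ for all $v$.
\end{condition}

Condition \ref{c1} involves no stationarity, mixing or sparsity, and the largest eigenvalue of $\Sigma_i$ may diverge. By the Cauchy--Schwarz inequality it implies
\begin{equation}\label{four}
\E_{i-1}\{(X_i^\top v)^2X_{ik}^2\}\le L^3\,v^\top\Sigma_iv .
\end{equation}
The effective dimension $D$ is any number in $[d,L^4d]$ such that
\begin{equation}\label{D}
\E_{i-1}\{(X_i^\top v)^2\|X_{iS}\|^2\}\le\ell D\,v^\top\Sigma_iv\quad\text{for all $i$ and $v$}.
\end{equation}
By \eqref{four}, $D=L^4d$ is always admissible, and $\vartheta\to0$ for every choice. For i.i.d.\ standard Gaussian rows one can take $\ell=1$ and $D=d+2$.

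The moment bounds in Condition \ref{c2} hold, after enlarging $L$, if either $\E(\eps_i^2\mid\F_{i-1},X_i)$ or $\E_{i-1}\eps_i^4$ is bounded. We call the errors \emph{strictly exogenous} if in addition $\E(\eps\mid\bX)=0$ and $\E(\eps\eps^\top\mid\bX)\preceq LI_n$. The errors in \cite{HOT} are of this kind.

\begin{proposition}\label{p1}
Assume Condition \ref{c1} and $\vartheta\le1/4$. Conditionally on the history before its block, an averaging pass satisfies, for every $k\in T$,
\[
\E\|r'\|^2\le\frac{CD\|r\|^2}{\vartheta N},\quad \E\sum_iw_i^2\le\frac{C\|r\|^2}{N},\quad \E\Big|\sum_iw_iX_{ik}\Big|\le C\|r\|\sqrt{\frac{\log(2p)}N},
\]
and a contraction pass satisfies
\[
\E\|r'\|^2\le Ce^{-\gamma N}\|r\|^2,\quad \E\sum_iw_i^2\le\frac{C\|r\|^2}{\vartheta D},\quad \E\Big|\sum_iw_iX_{ik}\Big|\le\frac{C\|r\|}{\vartheta}\sqrt{\frac{\log(2p)}D}.
\]
The constant $C$ depends only on $L$.
\end{proposition}

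The imbalance on $T$ is bounded in expectation, one coordinate at a time. That is all \eqref{dec} needs, and it is why four moments suffice even when $p$ grows almost exponentially.

\begin{proposition}\label{p2}
Under Condition \ref{c1}, with probability tending to one, $\bX_S^\top\bX_S\succeq cnI_d$, and for every $r\in\R^S$ there is a $\widetilde w$ with $\bX_S^\top\widetilde w=r$ and $\|\widetilde w\|_*\le C\|r\|/\sqrt n$.
\end{proposition}

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2} and $\liminf n_1/n>0$. Then $\hb_j-\beta_j=W_j+\Delta_j$, where $W_j=n_1^{-1}\sum_{i\le n_1}z_i\eps_i$ has mean zero and variance $O(1/n)$, and
\[
\Delta_j=O_\PP\big(\lambda\|\beta_T\|_1\big)+o_\PP\Big(n^{-1/2}+\exp\Big\{-\frac{(1-\vartheta)n_3}{2D}\Big\}\Big).
\]
If the errors are strictly exogenous, the exponential term can be omitted.
\end{theorem}

With $n_3=n_3^*$ the exponential term is at most $n^{-1/2}$. So $\hb_j$ is root-$n$ consistent whenever $\limsup D\log n/n<1$ and $\|\beta_T\|_1=O(1/\sqrt{\log p})$, even if the precision matrix is dense or changes over time.

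\subsection{Theoretical results for stable designs}

To obtain a normal limit we need the variance of $W_j$ to settle down.

\begin{condition}\label{c3}
There are a nonrandom $\omega\in\R^p$ and $\F_i$-measurable vectors $g_i$ such that $\omega^\top\Sigma_i\omega\le L$, $\|g_i\|_\infty\le L$, $\lambda\|\omega_T\|_1\to0$, and
\[
\max_{i\le n}\E\big\|\Sigma_i\omega-e_j-(g_{i-1}-\E_{i-1}g_i)\big\|^2\to0 .
\]
\end{condition}

\begin{condition}\label{c4}
$\|\beta_T\|_1=o(1/\sqrt{\log p})$.
\end{condition}

Condition \ref{c4} is the weak-signal condition of \cite{HOT}. For i.i.d.\ rows with second moment matrix $\Sigma$, take $\omega=\Sigma^{-1}e_j$ and $g_i=0$. Condition \ref{c3} then reduces to $\lambda\|\omega_T\|_1\to0$. This follows from the assumption $s_0\log p=o(n)$ of \cite{HOT}, since $\|\omega_T\|_1\le L\sqrt{s_0}$.

The vectors $g_i$ accommodate serial dependence. Consider a stationary predictive regression with $X_i=AX_{i-1}+b\eps_{i-1}+\xi_i$. Let $(\eps_i)$ and $(\xi_i)$ be independent centered i.i.d.\ sequences with bounded coordinates, and let $\xi_i$ satisfy Condition \ref{c1}. Suppose the absolute row sums of $A$ are at most a constant below one, and that $\|b\|_\infty$ and $\|\omega\|_1$ are bounded, where $\omega=(\E X_iX_i^\top)^{-1}e_j$. Then Conditions \ref{c1}--\ref{c3} hold for large enough $L$, with
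\[
g_i=\sum_{l\ge0}A^l\{f_if_i^\top-\E(f_if_i^\top)\}(A^l)^\top\omega,\qquad f_i=AX_i+b\eps_i .
\]

\begin{proposition}\label{p3}
Under Conditions \ref{c1} and \ref{c3} and $\liminf n_1/n>0$, the first pass satisfies $\sum_{i\le n_1}\E(z_i-X_i^\top\omega)^2=o(n)$.
\end{proposition}

The first pass thus finds the usual de-biasing direction without a nodewise regression. We can now state the main theorem.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1}--\ref{c4} and one of the following:
\begin{enumerate}
\item[(a)] $D\log n/n\to\tau\in[0,1)$ and $n_3=n_3^*$;
\item[(b)] the errors are strictly exogenous and $n_3=0$, in which case put $\tau=0$.
\end{enumerate}
Then $n_1/n\to1-\tau$ and
\[
\hb_j-\beta_j=\frac1{n_1}\sum_{i\le n_1}\omega^\top X_i\eps_i+o_\PP(n^{-1/2}).
\]
Suppose also that the array $(\omega^\top X_i\eps_i)^2$ is uniformly integrable, and that $n_1^{-1}\sum_{i\le n_1}\E_{i-1}(\omega^\top X_i\eps_i)^2=V_n+o_\PP(1)$ for nonrandom $V_n$ bounded away from zero. Then
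\[
\sqrt{(1-\tau)n/V_n}\,(\hb_j-\beta_j)\to N(0,1)\ \text{in distribution},\qquad \widehat V=V_n+o_\PP(1),
\]
and $\PP(\beta_j\in\mathrm{CI}_j)\to1-\alpha$.
\end{theorem}

Case (a) applies with $\tau=0$ whenever $d=o(n/\log n)$. For $p\ge n$ this includes the range $d=o(n/\log p)$. For i.i.d.\ data, $V_n$ is the sandwich variance that least squares has in fixed dimension. Case (b) gives the direct comparison with \cite{HOT}.

\begin{corollary}\label{cor}
Let the rows be i.i.d.\ $N(0,\Sigma)$, where $\Sigma^{-1}=(\phi_{kl})$ has eigenvalues bounded away from zero and infinity and at most $s_0$ nonzero off-diagonal entries in row $j$. Let the errors be i.i.d.\ from a fixed law with mean zero and variance $\sigma^2>0$, independently of $\bX$. Let $S_1$ be a set of size $s_1$, and let $\widehat S$ be independent of the data with $S_1\subset\widehat S$ and $|\widehat S|=O(s_1)$ with probability tending to one. If
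\[
s_0\log p=o(n),\qquad s_1=o(n),\qquad \|\beta_{S_1^c}\|_1=o(1/\sqrt{\log p}),
\]
then the estimator with $n_3=0$ satisfies $\sqrt{n/(\sigma^2\phi_{jj})}\,(\hb_j-\beta_j)\to N(0,1)$ in distribution.
\end{corollary}

This is the variance of HOT. (The limit $\phi_{jj}^{-1/2}$ printed in \cite[Theorem 4]{HOT} should read $\phi_{jj}^{1/2}$, since the population residual of $\bx_j$ has variance $1/\phi_{jj}$.)

\subsection{The limit on the number of identifiable signals}

We now show that neither the factor $\log n$ nor the loss $1-\tau$ in case (a) can be avoided. Put $\rho_n=(\log n)^{-1/2}$. For a given set $S$, let $\mathcal P_n$ be the class of laws for which
\begin{enumerate}
\item[(i)] $\beta_T=0$, and $\eps_i\sim N(0,1)$ is independent of $(\F_{i-1},X_i)$;
\item[(ii)] $\|\Sigma_i-I_p\|\le\rho_n$, and Condition \ref{c1} and \eqref{D} hold with $L=2$, $\ell=1-\rho_n$ and $D=(1+2\rho_n)d$.
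\end{enumerate}
In this class the model is correctly specified, the noise law and the support are known, and there are no weak signals. The rule by which the design reacts to the past is unknown.

\begin{theorem}\label{t3}
Suppose $d\log n/n\to\tau\in(0,\infty)$, and let the infima below range over all estimators. If $\tau\le1$, then for every $x>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\beta_j}\sup_{P\in\mathcal P_n}P\big(\sqrt n\,|\widetilde\beta_j-\beta_j|\ge x\big)\ge1-\Phi\big(x\sqrt{1-\tau}\big).
\]
If $\tau>1$, then for every $\alpha>1/(2\tau)$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\beta_j}\sup_{P\in\mathcal P_n}P\big(|\widetilde\beta_j-\beta_j|\ge n^{-\alpha}\big)\ge\tfrac12 .
\]
\end{theorem}

On $\mathcal P_n$, Conditions \ref{c1}--\ref{c4} and the variance assumptions of Theorem \ref{t2} hold with $\omega=e_j$, $g_i=0$ and $V_n=1$. So for $\tau<1$ the estimator \eqref{est} has the limit $N(0,1/(1-\tau))$ uniformly on the class. If any estimator has a uniform limit $N(0,V)$, letting $x\to\infty$ in the first bound gives $V\ge1/(1-\tau)$. The effective sample size is therefore $n-d\log n$ to first order, compared with about $n-d$ for least squares on an independent Gaussian design.

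For $\tau\ge1$ no estimator is uniformly root-$n$ consistent. Theorem \ref{t1} with $n_3/n$ close to one gives the rate $n^{-\alpha}$ for every $\alpha<1/(2\tau)$, so the minimax exponent is exactly $1/(2\tau)$.

The two bounds come from opposite forms of one mechanism. In the contraction pass, each row multiplies the squared imbalance by about $1-1/d$, so $d\log n$ rows bring it down to $1/n$. In the lower bound, feedback makes a row useless for telling two hypotheses apart, at the price of multiplying their squared discrepancy by about $1+1/d$. Starting from $1/n$, this can go on for $d\log n$ rows.

\section{Discussions}\label{dis}

Identifiable signals can be exempted from the square-root sparsity restriction without Gaussianity, independent rows or a correct linear model. The admissible number is $o(n)$ under strict exogeneity and of order $n/\log n$ under feedback.

The results have several limits. The screened set is taken as given, as in \cite{HOT}, and the tuning uses the design bounds $L,\ell,D$. Condition \ref{c1} requires conditional second moments bounded below in every direction, which generally excludes lagged responses as covariates. Without Condition \ref{c3} we prove a rate but no limit law. The constants are shown to be sharp only for almost isotropic designs. Finally, the lower bound uses feedback, so it does not decide whether the logarithm is needed for misspecified i.i.d.\ data.

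\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf E-companion}\end{center}

\noindent Section \ref{EC1} states three lemmas and derives the results of Section \ref{tr} from them. Section \ref{EC2} proves the lemmas.

\section{Proofs of main results}\label{EC1}

\subsection{Lemmas}

For a pass, put $\theta_i=i\mu/\nu^2$ and define the nonnegative potential
\[
H_i=\frac{\|u_i\|^2}{2\eta}+\kappa\nu^2G(h_i,\theta_i),\qquad G(h,\theta)=\log\Big(1+\frac{e^{-\theta}}p\sum_{k\in T}\cosh h_k\Big).
\]
Define also the $\F_{i-1}$-measurable numbers
\[
\pi_{ik}=\frac{\cosh h_{i-1,k}}{pe^{\theta_i}+\sum_{l\in T}\cosh h_{i-1,l}},\qquad \Pi_i=\sum_{k\in T}\pi_{ik}\le1 .
\]

\begin{lemma}\label{l1}
Under Condition \ref{c1}, both kinds of pass satisfy
\begin{equation}\label{drift}
\E_{i-1}H_i-H_{i-1}\le\frac{\|v_{iS}\|^2-\|u_{i-1}\|^2}{2\eta}-\Big(1-\frac{\eta\ell D}2-\kappa L^3\Pi_i\Big)\E_{i-1}z_i^2-\kappa\mu\Pi_i
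\end{equation}
and, for $k\in T$,
\begin{equation}\label{imb}
\Big|\sum_{l\le i}z_lX_{lk}\Big|\le\frac{H_i}{\kappa\nu}+\nu\log(2p)+\frac{i\mu}\nu+\frac1\nu\sum_{l\le i}z_l^2X_{lk}^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{l2}
Under Condition \ref{c1} there is a $c>0$, depending only on $L$, such that every fixed set $J$ with $1\le|J|\le cn$ satisfies $\PP(\bX_J^\top\bX_J\succeq cnI)\ge1-e^{-cn}$.
\end{lemma}

\begin{lemma}\label{l3}
Let $d\le n$, let each $X_i\sim N(0,I_d)$ be independent of $\F_{i-1}$, and let $A_i$ be $\F_{i-1}$-measurable $d\times d$ matrices with $\|A_i\|\le1$. Then $\|\sum_{i\le n}A_iX_iX_i^\top A_i^\top\|\le48n$ with probability tending to one.
\end{lemma}

\subsection{Proof of Proposition \ref{p1}}

\emph{Part 1: The averaging pass.} The first term on the right of \eqref{drift} equals $a^\top v_{iS}-\eta/2$, and
\[
a^\top v_{iS}\le\|v_i\|\le(L\,\E_{i-1}z_i^2)^{1/2}\le L+\tfrac14\E_{i-1}z_i^2 .
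\]
Also $\eta\ell D/2\le1/8$, $\kappa L^3=1/8$ and $H_0\le\kappa\nu^2\log2\le N$. Summing \eqref{drift} gives
\begin{equation}\label{avg}
\E H_N+\frac12\sum_{i\le N}\E z_i^2\le CN .
\end{equation}
This bounds $\E\sum w_i^2$. By \eqref{rec}, $u_N=\eta(Na-\sum z_iX_{iS})$, so $r'=\|r\|u_N/(\eta N)$. Since $\E\|u_N\|^2\le2\eta\E H_N\le C\eta N$, the bound on $r'$ follows. Finally \eqref{imb}, \eqref{four} and \eqref{avg} give
\[
\E\Big|\sum_{i\le N}z_iX_{ik}\Big|\le CN/\nu+\nu\log(2p)\le C\sqrt{N\log(2p)} .
\]

\emph{Part 2: The contraction pass.} The first term on the right of \eqref{drift} is now
\[
\frac{1-e^{-\gamma}}{2\eta}\|v_{iS}\|^2\le\frac{\gamma}{2\eta\ell}\E_{i-1}z_i^2=\frac{1-\vartheta}2\E_{i-1}z_i^2 .
\]
As $\eta\ell D/2=1/2$ and $\kappa L^3=\vartheta/4$, the whole right side is at most $-(\vartheta/4)\E_{i-1}z_i^2$. Since $H_0\le CD$,
\[
\E H_i+\frac\vartheta4\sum_{l\le i}\E z_l^2\le CD\qquad(i\le N).
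\]
This gives $\E\sum w_i^2\le C\|r\|^2/(\vartheta D)$ and $\E\|u_N\|^2\le C$. The identity
\[
e^{-\gamma i/2}u_i=e^{-\gamma(i-1)/2}u_{i-1}-\eta e^{-\gamma i/2}z_iX_{iS}
\]
shows that $r'=\|r\|e^{-\gamma N/2}u_N$, which proves the bound on $r'$. By \eqref{imb} and \eqref{four}, every partial sum $\sum_{l\le i}z_lX_{lk}$ has expected absolute value at most $C\vartheta^{-1}\sqrt{D\log(2p)}$. The factors $e^{-\gamma i/2}$ decrease and lie in $[0,1]$, so summation by parts gives the same bound for $\sum_ie^{-\gamma i/2}z_iX_{ik}$. Multiplying by $\|r\|\eta$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p2}}

We pass from sparse vectors to all vectors by Maurey's sampling argument, as in the transfer principle of \cite{Oli}. With $c$ from Lemma \ref{l2}, let $k_0=\lfloor cn/\{2\log(2p)\}\rfloor$, which is of order $\lambda^{-2}$. At most $(2p)^{k_0}\le e^{cn/2}$ sets arise by adding up to $k_0$ indices to $S$, and for large $n$ each has size at most $cn$. So with probability at least $1-e^{-cn/2}$, we have $\|\bX u\|^2\ge cn\|u\|^2$ whenever $u_T$ has at most $k_0$ nonzero entries. Work on this event, which gives the first claim.

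For any $u\in\R^p$ put $B=\sum_{k\in T}\|\bx_k\||u_k|$. Let $\widetilde u_S=u_S$. Let $\widetilde u_T$ be the average of $k_0$ independent vectors, each equal to $B\,\mathrm{sgn}(u_k)e_k/\|\bx_k\|$ with probability $\|\bx_k\||u_k|/B$, and let $\widetilde u_T=0$ if $B=0$. Over this sampling, $\bX\widetilde u$ has mean $\bX u$ and total variance at most $B^2/k_0$. Hence $cn\|u_S\|^2\le\|\bX u\|^2+B^2/k_0$, and so
\[
\sqrt n\,\|u_S\|\le C\Big(\|\bX u\|+\lambda\sum_{k\in T}\|\bx_k\||u_k|\Big)\qquad\text{for all }u .
\]
The expression in parentheses is the support function of the compact convex set
\[
\{\bX^\top\widetilde w+t:\ \|\widetilde w\|\le1,\ t_S=0,\ |t_k|\le\lambda\|\bx_k\|\text{ for }k\in T\}.
\]
This set therefore contains the vector equal to $r$ on $S$ and zero on $T$ whenever $\|r\|\le\sqrt n/C$. The corresponding $\widetilde w$ has $\bX_S^\top\widetilde w=r$ and $\|\widetilde w\|_*\le1$. The second claim follows by scaling. \qed

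\subsection{Proof of Theorem \ref{t1}}

Apply Proposition \ref{p1} to the three passes in turn, using $D=\vartheta^8n$, $n_1\ge cn$ and $n_2\ge\vartheta n$. This gives
\[
\E\|r_1\|^2\le C\vartheta^7,\qquad \E\|r_2\|^2\le C\vartheta^{13},\qquad \E\|r_3\|^2\le C\vartheta^{13}e^{-\gamma n_3}.
\]
The three blocks contribute at most $C/n$, $C\vartheta^6/n$ and $C\vartheta^4/n$ to $\E\|w\|^2$. For each $k\in T$ they contribute at most $C\lambda$, $C\vartheta^3\lambda$ and $C\vartheta^{3/2}\lambda$ to $\E|\bx_k^\top w|$.

On the event of Proposition \ref{p2}, $\bX_S^\top(w+w^\circ)=e_j$ and $\|w^\circ\|_*\le C\|r_3\|/\sqrt n$. Then \eqref{dec} reads
\[
\hb_j-\beta_j=w^\top\eps+(w+w^\circ)^\top\bX_T\beta_T+w^{\circ\top}\eps .
\]
We treat the three terms in order.

Each $w_i$ is the inner product of $X_i$ with an $\F_{i-1}$-measurable vector. By Condition \ref{c2}, the $w_i\eps_i$ are martingale differences with $\E w_i^2\eps_i^2\le L\,\E w_i^2$. The first block therefore gives $W_j$, with mean zero and variance $O(1/n)$. The other two give $O_\PP(\vartheta^2n^{-1/2})$.

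Next, $\E|w^\top\bX_T\beta_T|\le C\lambda\|\beta_T\|_1$. Since $\E\|\bx_k\|\le\sqrt{Ln}$, we also have
\[
|w^{\circ\top}\bX_T\beta_T|\le\lambda\|w^\circ\|_*\sum_{k\in T}|\beta_k|\|\bx_k\|=O_\PP(\lambda\|\beta_T\|_1).
\]

Finally, $\|\eps\|=O_\PP(\sqrt n)$, so $|w^{\circ\top}\eps|\le\|w^\circ\|\|\eps\|=o_\PP(e^{-\gamma n_3/2})$. Under strict exogeneity we use instead that $w^\circ$ is a function of $\bX$. Then $\E\{(w^{\circ\top}\eps)^2\mid\bX\}\le L\|w^\circ\|^2=o_\PP(1/n)$. \qed

\subsection{Proof of Proposition \ref{p3}}

Here $N=n_1$ and $a=e_j$. Put $\alpha_i^2=\E_{i-1}(z_i-X_i^\top\omega)^2$ with $\alpha_i\ge0$. Then $(\E_{i-1}z_i^2)^{1/2}\le\sqrt L+\alpha_i$. Note also that $\|\omega\|\le L$.

\emph{Part 1: A basic inequality.} Let $R=\sum_{i\le N}(e_j-z_iX_i)$. Then $R_S=Nr_1$, and Proposition \ref{p1} gives
\[
\E|\omega^\top R|\le N\big(L\,\E\|r_1\|+C\lambda\|\omega_T\|_1\big)=o(N).
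\]
The first term on the right of \eqref{drift} is at most $v_{ij}$, and
\[
v_{ij}-z_i^2=\omega^\top(e_j-z_iX_i)-(z_i-X_i^\top\omega)^2-(v_i-\omega)^\top(X_iX_i^\top\omega-e_j).
\]
Sum \eqref{drift} and take expectations. We have $H_N\ge0$, $H_0\le N/\log(2p)=o(N)$, and $\vartheta\sum\E z_i^2=o(N)$ by \eqref{avg}. Thus
\begin{equation}\label{basic}
\sum_i\E\alpha_i^2\le o(N)+|U|+\kappa\sum_i\E\big\{\Pi_i(2L^4+2L^3\alpha_i^2-\mu)\big\},
\end{equation}
where $U=\sum_i\E\{(v_i-\omega)^\top(\Sigma_i\omega-e_j)\}$.

\emph{Part 2: The term $U$.} By \eqref{avg}, $\sum_i\E\|v_i-\omega\|^2=O(N)$. Since $v_i$ is $\F_{i-1}$-measurable, Condition \ref{c3} and the Cauchy--Schwarz inequality give
\[
U=\sum_i\E\{(v_i-\omega)^\top(g_{i-1}-g_i)\}+o(N).
\]
We sum by parts. The boundary terms are $o(N)$, because $\|\omega\|_1=O(\sqrt N)$ and $\E\|v_i\|_1\le\sqrt d\,\E\|v_i\|+\kappa\nu\le C\sqrt{dN}$. Hence
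\[
|U|\le o(N)+L\sum_{i<N}\E\|v_{i+1}-v_i\|_1 .
\]
On $S$ we have $v_{i+1,S}-v_{iS}=\eta(e_j-z_iX_{iS})$. By \eqref{avg}, these coordinates contribute at most $C\eta dN=O(\vartheta N)$.

On $T$, let $P_i$ be the probability vector on $\{0\}\cup\{\pm k:k\in T\}$ with masses proportional to $p$ and $\frac12\exp(\pm h_{i-1,k}-\theta_i)$. Then
\[
v_{ik}=\kappa\nu\{P_i(k)-P_i(-k)\},\qquad \pi_{ik}=P_i(k)+P_i(-k).
\]
We obtain $P_{i+1}$ by multiplying $P_i(\pm k)$ by $e^{f_{\pm k}}$ and normalizing, where $f_{\pm k}=\mp\psi(z_iX_{ik}/\nu)-\mu/\nu^2\le1$. Normalizing at most doubles the $L_1$-distance from $P_i$, and $|e^f-1|\le2|f|$ for $f\le1$. Therefore
\[
\|v_{i+1,T}-v_{iT}\|_1\le4\kappa\sum_{k\in T}\pi_{ik}\big(|z_iX_{ik}|+\mu/\nu\big).
\]
Now $\E_{i-1}|z_iX_{ik}|\le L+\sqrt L\,\alpha_i$, $4L^{3/2}\alpha_i\le2+2L^3\alpha_i^2$, and $\nu\to\infty$. It follows that
\[
|U|\le o(N)+\kappa\sum_i\E\big\{\Pi_i(4L^2+2+2L^3\alpha_i^2)\big\}.
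\]
Insert this in \eqref{basic}. Since $2L^4+4L^2+2\le\mu$ and $4\kappa L^3=1/2$, we get $\sum\E\alpha_i^2\le o(N)+\frac12\sum\E\alpha_i^2$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{t2}}

\emph{Part 1: The limit law.} In both cases $n_2/n\to0$ and $n_3/n\to\tau$. Theorem \ref{t1} and Condition \ref{c4} give $\Delta_j=o_\PP(n^{-1/2})$. By Condition \ref{c2} and Proposition \ref{p3}, the martingale differences $(z_i-X_i^\top\omega)\eps_i$ satisfy
\begin{equation}\label{close}
\sum_{i\le n_1}\E\{(z_i-X_i^\top\omega)^2\eps_i^2\}=o(n).
\end{equation}
This proves the expansion. A martingale difference array is asymptotically standard normal if it satisfies the Lindeberg condition and its conditional variances sum to $1+o_\PP(1)$ \cite[Chapter 3]{HH}. Both requirements hold for $\omega^\top X_i\eps_i/\sqrt{n_1V_n}$, the first by uniform integrability.

\emph{Part 2: The variance estimate.} We have $\E\|\bX_S^\top\eps\|^2\le L^2nd$ and $\E\|\bX_T\beta_T\|^2\le Ln\|\beta_T\|_1^2$. By Proposition \ref{p2},
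\[
M\|\widehat\eps-\eps\|^2=M\,O_\PP\big(d+n\|\beta_T\|_1^2\big)=o_\PP(n).
\]
Consider the four vectors in $\R^{n_1}$ with entries
\[
\min(|z_i|,\sqrt M)|\widehat\eps_i|,\quad \min(|z_i|,\sqrt M)|\eps_i|,\quad \min(|X_i^\top\omega|,\sqrt M)|\eps_i|,\quad |\omega^\top X_i\eps_i| .
\]
Consecutive ones differ by $o_\PP(\sqrt n)$ in Euclidean norm. For the first pair this is the preceding bound, and for the second it is \eqref{close}. For the third it follows from uniform integrability and $\PP\{(X_i^\top\omega)^2>M\}\le L/M\to0$. Hence $\widehat V=n_1^{-1}\sum(\omega^\top X_i\eps_i)^2+o_\PP(1)$. By the weak law for uniformly integrable martingale differences, this equals $V_n+o_\PP(1)$. The coverage statement follows from Slutsky's lemma. \qed

\subsection{Proof of Corollary \ref{cor}}

Condition on a value of $\widehat S$ with the two stated properties. Then $d=o(n)$ and $T\subset S_1^c$, so Condition \ref{c4} holds. For a large enough constant $L$, Conditions \ref{c1}--\ref{c3} hold with $\omega=\Sigma^{-1}e_j$ and $g_i=0$, and the errors are strictly exogenous. The variables $\omega^\top X_i\eps_i/\sqrt{\phi_{jj}}$ are i.i.d.\ with a fixed law of variance $\sigma^2$. Apply Theorem \ref{t2}(b) with $V_n=\sigma^2\phi_{jj}$. \qed

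\subsection{Proof of Theorem \ref{t3}}

Take the covariates in $T$ to be independent standard normal variables, independent of everything else, and drop them from the notation. Put $\Lambda=\log n$, so that $n/d$ is of order $\Lambda$. Choose a separation $\delta$ and a time $n_0$ as follows.
\begin{itemize}
\item If $\tau\le1$, fix $\epsilon\in(0,1)$ and let $\delta=(1+\epsilon)x/\sqrt n$ and $n_0=n-\lfloor(1-\epsilon)\tau n\rfloor$.
\item If $\tau>1$, assume without loss of generality that $\alpha<1/2$, and let $\delta=2n^{-\alpha}$ and $n_0=0$.
\end{itemize}
In both cases, for some $c>0$ and all large $n$,
\begin{equation}\label{budget}
\delta^2\exp\{(n-n_0)/(d-3)\}\le n^{-c}.
\end{equation}

\emph{Part 1: Construction.} For $\zeta\in\{-1,1\}$ and $\beta\in\R^d$ we define a law $P_{\zeta,\beta}$. It uses vectors $o_i,m_i\in\R^d$ and a matrix $\Gamma_i$. These are functions of the first $i$ observations, and the functions do not depend on $(\zeta,\beta)$. They start from
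\[
o_0=0,\qquad m_0=\delta e_j,\qquad \Gamma_0=I_d/(n\Lambda).
\]
At step $i$ write $(o,m,\Gamma)$ for the values at time $i-1$, and let $\bar m=m/\|m\|$. Draw $q_i\sim N(0,I_d-\bar m\bar m^\top)$. Call the step \emph{active} if
\[
i>n_0,\qquad \|m\|\le\Lambda^{-3},\qquad \|o\|\le1,\qquad \Gamma\succeq\Gamma_0/2,\qquad \|q_i\|^2\ge d/2 .
\]
Put $b_i=-\|m\|q_i/\|q_i\|^2$ at an active step and $b_i=0$ otherwise. Then $b_i^\top\Gamma^{-1}b_i=O(\Lambda^{-4})$, which is below one for large $n$. With fresh independent standard normal variables $Z_i$ and $\eps_i$, set
\begin{gather*}
t_i=\zeta\,b_i^\top\Gamma^{-1}(\beta-o-\zeta m)+(1-b_i^\top\Gamma^{-1}b_i)^{1/2}Z_i,\\
X_i=q_i+t_i\bar m,\qquad y_i=X_i^\top\beta+\eps_i .
\end{gather*}
Both $q_i$ and $t_i$ can be read off from $X_i$ and the past. Put
\[
m_i'=m+t_ib_i,\qquad \Gamma_i'=\Gamma-b_ib_i^\top,\qquad K_i=\frac{\Gamma_i'X_i}{1+X_i^\top\Gamma_i'X_i},
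\]
and update
\[
o_i=o+K_i(y_i-X_i^\top o),\qquad m_i=m_i'-K_iX_i^\top m_i',\qquad \Gamma_i=\Gamma_i'-K_iX_i^\top\Gamma_i' .
\]
By induction $0\prec\Gamma_i\preceq\Gamma_0$. Also $m_i=\Gamma_i(\Gamma_i')^{-1}m_i'$ and $b_i\perp m$, so $m_i\ne0$. At an active step $X_i^\top m=t_i\|m\|$ and $X_i^\top b_i=-\|m\|$. Hence
\begin{equation}\label{hide}
X_i^\top m_i'=0,\qquad \|m_i\|^2=\|m_{i-1}\|^2\big(1+t_i^2/\|q_i\|^2\big)\qquad\text{at active steps}.
\end{equation}

\emph{Part 2: $P_{\zeta,\beta}\in\mathcal P_n$ if $\|\beta\|\le1$ and $n$ is large.} Use the filtration generated by the observations. Requirement (i) holds by construction. For (ii), write
\[
X_i=(q_i+Z_i\bar m)+(t_i-Z_i)\bar m .
\]
Given the past, the first vector is standard Gaussian. At an active step the $\F_{i-1}$-measurable vector $f=\Gamma^{-1}(\beta-o-\zeta m)$ has norm at most $6n\Lambda$, and
\[
|t_i-Z_i|\le\frac{2}{d\Lambda^3}|q_i^\top f|+O(\Lambda^{-4})|Z_i| .
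\]
At other steps $t_i=Z_i$. So the conditional $L_4$-norm of $t_i-Z_i$ is $O(1/\Lambda)$. For each unit vector $v\in\R^p$, the conditional $L_2$- and $L_4$-norms of $X_i^\top v$ are therefore within $O(1/\Lambda)$ of $1$ and $3^{1/4}$. This gives $\|\Sigma_i-I\|\le\rho_n$ and Condition \ref{c1}. Moreover, $\|X_{iS}\|-\sqrt d$ has bounded conditional $L_4$-norm. By the Minkowski and Cauchy--Schwarz inequalities, the left side of \eqref{D} is at most $(\sqrt d+C)^2v^\top\Sigma_iv$. Since $(\sqrt d+C)^2\le(1-\rho_n)(1+2\rho_n)d$ for large $n$, \eqref{D} holds.

\emph{Part 3: The two mixtures.} Let $\QQ_\zeta$ be the law obtained by drawing $\beta\sim N(\zeta m_0,\Gamma_0)$ and then the data from $P_{\zeta,\beta}$. We claim that under $\QQ_\zeta$ the posterior of $\beta$ after $i$ observations is $N(o_i+\zeta m_i,\Gamma_i)$.

Suppose this holds at time $i-1$. Given the past, $q_i$ is independent of $\beta$. Given the past and $q_i$, the pair $(\beta,t_i)$ is Gaussian, $t_i\sim N(0,1)$, and $\mathrm{Cov}(\beta,t_i)=\zeta b_i$. So $X_i\sim N(0,I_d)$ independently of the past, and the posterior after seeing $X_i$ is $N(o+\zeta m_i',\Gamma_i')$. Consequently
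\begin{equation}\label{pred}
y_i\mid\text{past},X_i\ \sim\ N\big(X_i^\top o+\zeta X_i^\top m_i',\ 1+X_i^\top\Gamma_i'X_i\big).
\end{equation}
Gaussian conditioning on $y_i$ gives the updates of Part 1, which proves the claim.

By \eqref{hide} and \eqref{pred}, an active step contributes the factor one to the likelihood ratio of the data under $\QQ_{-1}$ and $\QQ_1$.

\emph{Part 4: With probability tending to one, all steps after $n_0$ are active.} Under either mixture, each of the following four events has probability tending to one.

First, $\|q_i\|^2\ge d/2$ for all $i$, since $\|q_i\|^2\sim\chi^2_{d-1}$.

Second, $\delta^2\prod_{i>n_0}(1+t_i^2/\|q_i\|^2)\le\Lambda^{-6}$. The factors are independent with mean $1+1/(d-3)$, so this follows from \eqref{budget} and Markov's inequality.

Third, $\max_i\|o_i+\zeta m_i\|\le1/2$. These vectors are posterior means and $\E\|\beta\|^2=\delta^2+d/(n\Lambda)\to0$, so Doob's inequality applies.

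Fourth, $\Gamma_i\succeq\Gamma_0/2$ for all $i$. Indeed $\Gamma_l'X_l=\Gamma_{l-1}X_l-(b_l^\top X_l)b_l$ with $|b_l^\top X_l|\le1$, so
\[
\Gamma_0-\Gamma_i\preceq3\sum_{l\le n}b_lb_l^\top+2\sum_{l\le n}\Gamma_{l-1}X_lX_l^\top\Gamma_{l-1}.
\]
We have $b_lb_l^\top\preceq4\Lambda^{-6}d^{-2}q_lq_l^\top$, and $q_l$ is a predictable orthogonal projection of $X_l$. By Lemma \ref{l3}, the right side has norm at most $Cn\Lambda^{-6}d^{-2}+Cn(n\Lambda)^{-2}=o\{1/(n\Lambda)\}$ with probability tending to one.

Now work on all four events. No step up to $n_0$ is active, so $m_{n_0}=\Gamma_{n_0}\Gamma_0^{-1}m_0$, which has norm at most $\delta$. Let $i>n_0$ and suppose steps $n_0+1,\dots,i-1$ are active. By \eqref{hide} and the second event, $\|m_{i-1}\|\le\Lambda^{-3}$. The third event then gives $\|o_{i-1}\|\le1$. Together with the first and fourth, this shows that step $i$ is active.

\emph{Part 5: Conclusion.} Let $\mathcal L_i$ be the likelihood ratio of $\QQ_{-1}$ to $\QQ_1$ for the first $i$ observations. By Parts 3 and 4, $\QQ_1(\mathcal L_n=\mathcal L_{n_0})\to1$. So every estimator satisfies
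\[
\QQ_1(\widetilde\beta_j\le0)+\QQ_{-1}(\widetilde\beta_j>0)\ge\E_{\QQ_1}\min(1,\mathcal L_n)\ge\E_{\QQ_1}\min(1,\mathcal L_{n_0})-o(1).
\]
The first $n_0$ rows are independent of $\beta$ and of the errors. Given these rows, the first $n_0$ responses are Gaussian with means $\zeta\delta X_{ij}$ and a covariance matrix that is at least the identity and free of $\zeta$. Hence
\[
\E_{\QQ_1}\min(1,\mathcal L_{n_0})\ge2\,\E\Big[1-\Phi\Big\{\delta\Big(\sum_{i\le n_0}X_{ij}^2\Big)^{1/2}\Big\}\Big]=2\{1-\Phi(\delta\sqrt{n_0})\}+o(1).
\]
Under either prior, $\|\beta\|\le1$ with probability tending to one, and $\beta_j=\zeta\delta+o_\PP(n^{-1/2})$. Outside an event of vanishing probability, a wrong sign therefore forces $|\widetilde\beta_j-\beta_j|\ge x/\sqrt n$ if $\tau\le1$, and $|\widetilde\beta_j-\beta_j|\ge n^{-\alpha}$ if $\tau>1$. By Part 2, the supremum over $\mathcal P_n$ of the probability of such an error is at least $1-\Phi(\delta\sqrt{n_0})-o(1)$. For $\tau>1$ this is $1/2-o(1)$. For $\tau\le1$ we have $\delta\sqrt{n_0}\to(1+\epsilon)x\sqrt{1-(1-\epsilon)\tau}$, and we let $\epsilon\downarrow0$. \qed

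Adding $X_i^\top\beta^\circ$ to every response, for a fixed $\beta^\circ$ supported on $S$, moves both priors to $\beta^\circ$. The lower bound therefore also holds when all coefficients in $S$ are large.

\section{Additional technical details}\label{EC2}

\subsection{Proof of Lemma \ref{l1}}

Since $\|v_{iT}\|_1\le\kappa\nu$ and $\|\Sigma_i\|\le pL$, induction with \eqref{D} shows that $u_i$ and $z_i$ are square integrable. From \eqref{rec},
\[
\frac{\|u_i\|^2}{2\eta}=\frac{\|v_{iS}\|^2}{2\eta}-z_iX_{iS}^\top v_{iS}+\frac\eta2z_i^2\|X_{iS}\|^2 .
\]
The function $G$ is convex in $\theta$, and $\partial_\theta G(h_{i-1},\theta_i)=-\Pi_i$. Hence
\[
\kappa\nu^2\{G(h_{i-1},\theta_i)-G(h_{i-1},\theta_{i-1})\}\le-\kappa\mu\Pi_i .
\]
For every real $t$ we have $e^{\pm\psi(t)}\le1\pm t+t^2$, so $\cosh\{h-\psi(t)\}\le(1+t^2)\cosh h-t\sinh h$. Apply this with $t=z_iX_{ik}/\nu$ and use $\log(1+s)\le s$ to get
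\[
\kappa\nu^2\{G(h_i,\theta_i)-G(h_{i-1},\theta_i)\}\le-z_iX_{iT}^\top v_{iT}+\kappa z_i^2\sum_{k\in T}\pi_{ik}X_{ik}^2 .
\]
Add the three displays and use $X_i^\top v_i=z_i$. Taking $\E_{i-1}$ and applying \eqref{four} and \eqref{D} gives \eqref{drift}.

For \eqref{imb}, note that $|h_{ik}|\le\log(2\cosh h_{ik})\le G(h_i,\theta_i)+\log(2p)+\theta_i$ and $G(h_i,\theta_i)\le H_i/(\kappa\nu^2)$. Since $|t-\psi(t)|\le t^2$, we also have
\[
\Big|\sum_{l\le i}z_lX_{lk}\Big|\le\nu|h_{ik}|+\frac1\nu\sum_{l\le i}z_l^2X_{lk}^2 .
\]
These bounds together give \eqref{imb}. \qed

\subsection{Proof of Lemma \ref{l2}}

We adapt the Gaussian smoothing argument of \cite{Oli} to dependent rows. Let $q=|J|$, $A=8L^3$ and $\widetilde X_i=X_{iJ}\mathbf 1\{\|X_{iJ}\|^2\le Aq\}$. Fix $u\in\R^J$ with $\|u\|\ge1$. Given $\F_{i-1}$, the Paley--Zygmund inequality shows that $(X_{iJ}^\top u)^2\ge1/(2L)$ with probability at least $1/(4L^2)$. Markov's inequality shows that $\|X_{iJ}\|^2>Aq$ with probability at most $1/(8L^2)$. So $\E_{i-1}\exp\{-(\widetilde X_i^\top u)^2\}\le e^{-c_0}$ for some $c_0=c_0(L)>0$. It follows that
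\[
F(u)=c_0n\mathbf 1\{\|u\|\ge1\}-\sum_{i\le n}(\widetilde X_i^\top u)^2
\]
satisfies $\E e^{F(u)}\le1$ for every $u\in\R^J$.

Let $N_u=N(u,s^2I)$ with $s^2=c_0/(8Aq)$. By Markov's inequality, $\int e^F\,dN_0\le e^{c_0n/8}$ with probability at least $1-e^{-c_0n/8}$. On this event, Jensen's inequality gives, for all unit vectors $u$,
\[
\int F\,dN_u\le\mathrm{KL}(N_u\|N_0)+\log\int e^F\,dN_0\le\frac{4Aq}{c_0}+\frac{c_0n}8 .
\]
On the other hand, $N_u$ gives mass at least $1/2$ to $\{\|\cdot\|\ge1\}$. Hence
\[
\int F\,dN_u\ge\frac{c_0n}2-\|\bX_Ju\|^2-s^2Aqn=\frac{3c_0n}8-\|\bX_Ju\|^2 .
\]
Thus $\|\bX_Ju\|^2\ge c_0n/4-4Aq/c_0$, which is at least $c_0n/8$ when $q\le c_0^2n/(32A)$. \qed

\subsection{Proof of Lemma \ref{l3}}

For a unit vector $u$, the variable $u^\top A_iX_i$ is conditionally centered Gaussian with variance at most one. So $\E\exp\{\frac14\sum_i(u^\top A_iX_i)^2\}\le2^{n/2}$, and the sum exceeds $12n$ with probability at most $2^{n/2}e^{-3n}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points, and note that $5^d2^{n/2}e^{-3n}\to0$. The supremum of $\sum_i(u^\top A_iX_i)^2$ over the sphere is at most four times its maximum over the net. \qed

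\end{document}
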